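# A Sharp Sampling Theory for Generative Flow Networks with Unbounded Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative flow networks (GFlowNets) rest on one theorem: a flow that is conserved and matches a reward yields a sampler of that reward. Lahlou et al. proved it on general state spaces with bounded trajectory length, and later work covers flows of finite total mass. We determine exactly the measurable state graphs on which the theorem holds. There are two obstructions, which we call forward rays and avoidable backward rays. Without them every flow samples correctly, and with either one an exactly balanced flow can have total variation error arbitrarily close to 1. We then treat approximate balance on arbitrary graphs, bounding the sampling error by the usual log-ratio losses with optimal exponents and constants. When trajectory lengths are bounded, the symmetrized KL error is linear in the loss, which improves the known square-root rate.

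## 1 Introduction

A GFlowNet (Bengio et al., 2021; 2023) builds an object through a sequence of random transitions. It is trained to make inflow equal outflow at every state, and a sampling theorem turns this local property into a statement about the output. Theorem 1 of Lahlou et al. (2023) does so for σ-finite flows on continuous and hybrid spaces. It assumes continuous kernels and a uniform bound on the length of trajectories.

That bound excludes cycles and objects of unbounded size. Brunswic et al. (2024) replace it with the assumption that the flow has finite mass, which is also the hypothesis of the most recent version of the theorem (Brunswic, 2026, Thm. 1). Neither assumption is necessary. Yet some assumption is needed: there is a smooth acyclic model on $\mathbb R$ whose losses all vanish, whose trajectories average at most three steps, and whose samples are almost entirely wrong (§4.2).

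Our **main contribution** is a necessary and sufficient condition on the state graph for the sampling theorem to hold (Theorem 1). It involves no topology, no acyclicity, and no bound on length or mass. We also characterize the graphs on which the source flow always equals the partition function.

Our **second contribution** is a quantitative sampling theorem for the flow-matching (FM), detailed balance (DB) and trajectory balance (TB) losses, valid on every graph and with optimal constants (Theorem 2).

The paper is organized as follows:

- §2 discusses earlier work;
- §3 states the results, which are proved in the appendices;
- §4 gives examples on both sides of the characterization.

## 2 Background and related work

### 2.1 Flows and Markov chains on infinite spaces

In an infinite network, flow can escape to infinity or arrive from it. Aharoni et al. (2011) study this phenomenon for countable networks and relate it to infinite trails. In a continuous space, the mere existence of infinite paths is the wrong criterion (§4.1), so a measurable substitute is needed.

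Our tools come from the potential theory of Markov chains: time reversal, the Riesz decomposition of excessive measures, Doob transforms and Lyapunov functions (Kemeny et al., 1976; Revuz, 1984). Identity (5) below is an instance of that theory. Deleu & Bengio (2023) brought the Markov chain viewpoint to GFlowNets and proved a sampling theorem for policies assumed to be Harris recurrent.

### 2.2 Sampling guarantees for GFlowNets

**Exact balance.** Besides the results cited in §1, Morozov et al. (2025) treat finite graphs with cycles. Korolev et al. (2026) treat continuous graphs with cycles, taking the flow to be the occupation measure of a policy with finite expected length. In both cases the flow has finite mass.

**Approximate balance.** Silva et al. (2025) study the effect of imbalance on finite acyclic graphs. Brunswic et al. (2025) and Brunswic (2026) bound the total variation error of finite flows by the *difference* between inflow and outflow. Those bounds complement ours, which concern the *log-ratio* losses. Brunswic (2026) also shows that the ratio FM loss alone cannot bound the error on a cycle, and leaves the DB and TB cases open.

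The closest quantitative result is Theorem 3.2 of Hu et al. (2026). On discrete acyclic graphs, it bounds the symmetrized KL divergence by the square root of the expected loss, under a coverage condition. We use their observation that symmetrization cancels the unknown normalizing constant.

## 3 A theory for GFlowNets with unbounded trajectories

### 3.1 Practical summary

| Question | Earlier answer | This paper |
|---|---|---|
| On which graphs is every flow correct? | Sufficient: bounded length and continuity | Necessary and sufficient: no forward ray and no avoidable backward ray (Thm. 1) |
| What does a given flow sample? | The target, under finite mass or recurrence | A formula for every σ-finite flow (Prop. 1) |
| How large is the symmetrized KL error at loss $\mathcal L$? | $O(\sqrt{\mathcal L})$, on discrete acyclic graphs | $O(\mathcal L)$ for bounded length and $O(\mathcal L^{k/(k+1)})$ for a bounded $k$-th moment, both optimal (Thm. 2) |

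On a graph without rays, exact balance is all that has to be checked. On other graphs, including $\mathbb R^d$ with unrestricted moves, one should check that both the forward and the *backward* policy terminate. When balance is approximate, the lengths of both kinds of trajectory determine how much a small loss guarantees.

### 3.2 Structured state space

Paragraphs marked (⋆) are informal explanations. Kernel notation is collected in Appendix A.

**Definition 1 (Measurable pointed graph).** A measurable pointed graph $G$ consists of:

- a measurable space $(\mathcal S,\Sigma)$, a source $s_0$ with $\{s_0\}\in\Sigma$, and a sink $\bot\notin\mathcal S$;
- a set $\mathcal X\in\Sigma$ of terminating states;
- a σ-finite measure $\nu$ with $\nu(\{s_0\})=1$;
- σ-finite kernels $\kappa,\kappa^b$ on $\mathcal S$ with $\kappa(\cdot,\{s_0\})=0$, $\kappa^b(s_0,\cdot)=0$ and

$$\nu(ds)\,\kappa(s,ds')=\nu(ds')\,\kappa^b(s',ds)=:\eta(ds,ds').\tag{1}$$

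To exclude degenerate cases, we require $\kappa(s,\mathcal S)>0$ for $s\notin\mathcal X$, and $\kappa^n(s_0,\mathcal X)>0$ for some $n\ge0$.

This is the structure of Lahlou et al. (2023) with the topological conditions and finite absorption removed. The edges into $\bot$ are recorded by $\mathcal X$. For a kernel $K$ and $D\in\Sigma$, write $K_D(s,ds')=1_D(s)K(s,ds')1_D(s')$.

**Definition 2 (Rays).** A set $A\in\Sigma$ is *ascending* for a kernel $K$ if there is a measurable $h:A\to\mathbb R$ with

$$K\big(s,\{s'\in A:h(s')>h(s)\}\big)>0\qquad\text{for every }s\in A.\tag{2}$$

- A *forward ray* is an ascending set for $\kappa$ that contains $s_0$.
- A *backward ray* is an ascending set $A$ for $\kappa^b$ with $\nu(A\cap\mathcal X)>0$. It cannot contain $s_0$.
- A backward ray $A$ is *avoidable* if $(\kappa_{\mathcal S\setminus A})^n(s_0,\mathcal X)>0$ for some $n\ge0$.

(⋆) In a countable graph, a forward ray amounts to an infinite self-avoiding path leaving $s_0$. A backward ray amounts to such a path arriving at a terminating state, and it is avoidable if some complete trajectory misses it. The finitely absorbing graphs of Lahlou et al. have no rays. These facts are checked in Appendix B.

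### 3.3 Flows

A *forward kernel* $P_F$ is a Markov kernel from $\mathcal S$ to $\mathcal S\cup\{\bot\}$ with two properties. Its restriction $Q$ to $\mathcal S$ satisfies $Q(s,\cdot)\ll\kappa(s,\cdot)$, and its stopping probability $q(s)=P_F(s,\{\bot\})$ vanishes outside $\mathcal X$. No continuity is required. The occupation measure and the terminating state measure are

$$U=\sum_{n\ge0}Q^n(s_0,\cdot),\qquad P_\top(dx)=q(x)\,U(dx).$$

**Definition 3 (Flows).** Let $R\ll\nu$ be a measure on $\mathcal X$ with $0<R(\mathcal X)<\infty$, and put $\pi=R/R(\mathcal X)$. A *flow with reward $R$* is a σ-finite measure $\mu\ll\nu$ together with a forward kernel such that, with $Z=\mu(\{s_0\})$,

$$\mu=Z\delta_{s_0}+\mu Q,\qquad R(dx)=q(x)\,\mu(dx).\tag{3}$$

These are the flow-matching and reward-matching conditions. We write $\mathrm{TV}(P_\top,\pi)=\sup_B|P_\top(B)-\pi(B)|$, also when $P_\top(\mathcal X)<1$. In the main theorem, "every flow" ranges over all rewards.

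**Theorem 1.** *Let $G$ be a measurable pointed graph.*

1. *Every flow on $G$ with $Z>0$ satisfies $P_\top=R/R(\mathcal X)$ if and only if $G$ has no forward ray and no avoidable backward ray.*
2. *If $G$ has a forward ray or an avoidable backward ray, then for every $\varepsilon>0$ some flow with $Z>0$ has $\mathrm{TV}(P_\top,\pi)\ge1-\varepsilon$.*
3. *Every flow on $G$ satisfies $Z=R(\mathcal X)$ if and only if $G$ has no forward ray and no backward ray. In that case every flow satisfies $P_\top=R/R(\mathcal X)$.*

(⋆) A forward ray lets the sampler run forever. A backward ray lets flow reach the reward without coming from the source, and this can distort the output exactly when the sampler can bypass the ray. Part 3 contains Theorem 1 of Lahlou et al. Part 1 shows that no weaker hypothesis on the graph will do.

The proof starts from a description of individual flows, which is also useful on graphs that have rays. Let $m(ds,ds')=\mu(ds)Q(s,ds')$ be the edge measure.

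**Proposition 1.** *Every flow admits a sub-Markov kernel $P_B$, with $P_B(s,\cdot)\ll\kappa^b(s,\cdot)$, such that*

$$\mu(ds)\,Q(s,ds')=\mu(ds')\,P_B(s',ds).\tag{4}$$

*Let $\beta(s)=\sum_{n\ge0}P_B^n(s,\{s_0\})$ be the probability that the backward chain from $s$ reaches the source. Then*

$$ZU=\beta\mu,\qquad ZP_\top=\beta R.\tag{5}$$

*Moreover, $Z=R(\mathcal X)$ and $P_\top=\pi$ whenever there are measurable sets $A_n\uparrow\mathcal S$ with*

$$\mu(A_n)<\infty,\qquad m(A_n\times A_n^c)+m(A_n^c\times A_n)\to0.\tag{6}$$

Taking $A_n=\mathcal S$ recovers the finite-mass sampling theorem in this framework.

### 3.4 Training losses

Consider now a model that need not be balanced. It consists of a function $u$ on $\mathcal S$, a forward kernel with density $p_F$ with respect to $\kappa$, and a backward kernel with density $p_B$ with respect to $\kappa^b$, normalized away from $s_0$. Let $r=dR/d\nu$. We assume that $u,p_F,p_B$ are measurable, positive and finite, and that the same holds for $q$ and $r$ on $\mathcal X$. The residuals are

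$$\xi(s,s')=\log\frac{u(s')\,p_B(s',s)}{u(s)\,p_F(s,s')},\qquad \xi(x,\bot)=\log\frac{r(x)}{u(x)\,q(x)}.$$

Their squares are the DB and reward-matching losses.

The FM loss is a special case. Suppose the inflow $v(s')=\int u(s)p_F(s,s')\kappa^b(s',ds)$ is positive and finite for $s'\ne s_0$, and take $p_B(s',s)=u(s)p_F(s,s')/v(s')$. Then $\xi(s,s')=\log(u(s')/v(s'))$.

For a complete trajectory $(s_0,\dots,s_{T-1},s_T=\bot)$, put

$$\Lambda=\sum_{t<T}\xi(s_t,s_{t+1})^2,\qquad \Delta=\sum_{t<T}\xi(s_t,s_{t+1}).$$

The second sum telescopes, and $\Delta^2$ is the TB loss (Malkin et al., 2022) with normalizing constant $u(s_0)$.

**Definition 4 (Expected losses).** Let $\mathbb P_F$ be the law of a forward run from $s_0$. Let $\mathbb P_B$ be the law of a run generated backward from $x\sim\pi$. Runs that never finish have $T=\infty$, and unfinished forward and backward runs count as distinct outcomes. With $\mathbb E$ denoting expectation under $\mathbb M=(\mathbb P_F+\mathbb P_B)/2$, set

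$$\mathcal L=\mathbb E[\Lambda\,1_{T<\infty}],\qquad \mathcal L_{TB}=\mathbb E[\Delta^2\,1_{T<\infty}].$$

Write $J=\mathrm{KL}(P_\top\|\pi)+\mathrm{KL}(\pi\|P_\top)$. For real $k\ge1$, define

$$\psi(b)=2\tanh(b/2),\qquad C_k=\sup_{b>0}\frac{\psi(b)^{k+1}}{b^{k-1}}\le4.$$

**Theorem 2.** *The following bounds hold on every measurable pointed graph, whenever the loss involved is finite.*

1. *For every $n$,*
$$\mathrm{TV}(P_\top,\pi)\le\sqrt{\mathbb E[T1_{T\le n}]\,\mathcal L}+\max\{\mathbb P_F(T>n),\mathbb P_B(T>n)\}.$$
2. *If $\mathbb E[T]<\infty$, then $\mathrm{TV}(P_\top,\pi)\le\sqrt{\mathbb E[T]\,\mathcal L}$.*
3. *If $\mathbb E[T^k]<\infty$, then $J\le\big(C_k\,\mathbb E[T^k]\big)^{1/(k+1)}\mathcal L^{k/(k+1)}$.*
4. *If $T\le N$ almost surely, then $J\le N\mathcal L$. If $T<\infty$ almost surely, then $J\le\mathcal L_{TB}$.*

*For every $k\ge1$ and integer $N\ge2$, the constants in parts 2–4 are optimal, already on finite trees. The exponent $k/(k+1)$ cannot be increased, even among models with $\mathbb E[T^k]$ bounded.*

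(⋆) On a long trajectory, a large error can be spread over many small residuals. The tail of $T$ therefore sets the rate for FM and DB. The TB loss adds the residuals before squaring and needs no length factor.

Since $\mathbb M$ involves the target, applying Theorem 2 to a training measure $\rho$ requires a coverage assumption. Let $\omega_F,\omega_B$ be the expected counting measures, under $\mathbb P_F,\mathbb P_B$, of the objects that carry residuals. These are transitions for DB and noninitial states for FM, together with the terminal transitions unless reward matching is built in. Put $\mathcal L_\rho=\int\xi^2\,d\rho$.

If $(\omega_F+\omega_B)/2\le C\rho$, then $\mathcal L\le C\mathcal L_\rho$ and Theorem 2 applies directly. A linear rate also holds under the coverage condition of Hu et al. (2026).

**Corollary 1.** *Suppose that $\mathbb E[T^2]<\infty$ and $\int|\xi|\,d(\omega_F+\omega_B)<\infty$. Let $\gamma$ be the total mass of $|\omega_B-\omega_F|$. If $|\omega_B-\omega_F|\le C\gamma\rho$, then*

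$$J\le C\,\mathbb E[T^2]\,\mathcal L_\rho.$$

*For TB, where the objects are whole trajectories with residual $\Delta$, the factor $\mathbb E[T^2]$ can be replaced by 1.*

After $t$ gradient steps, Hu et al. obtain expected loss $O(\bar\epsilon^2+t^{-1})$ and expected error $J$ of order $O(\bar\epsilon+t^{-1/2})$, where $\bar\epsilon$ is their parametrization residual. Under their assumptions, Corollary 1 improves the error to $O(\bar\epsilon^2+t^{-1})$ whenever $\mathbb E[T^2]$ stays bounded. This includes every finite acyclic graph.

## 4 Examples

### 4.1 Unbounded graphs on which every flow is correct

**Variable length.** Suppose the first action chooses an integer $n\ge1$, after which the sampler passes through $n$ copies of $\mathbb R^d$ reserved for that choice and stops. From any state other than $s_0$, only boundedly many steps are possible in either direction, so there are no rays. Lengths are unbounded, and if $n$ has infinite mean under $\pi$, then $\mu(\mathcal S)=\infty$ by (5). Theorem 1 applies, although the bounded-length and finite-mass theorems do not.

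**Irrational rotation.** Let $\mathcal X=\mathbb R/\mathbb Z$ and $\mathcal S=\{s_0\}\cup\mathcal X$. Let $\nu|_{\mathcal X}$ and $\kappa(s_0,\cdot)$ be Lebesgue measure. For an irrational $\theta$, put $\kappa(x,\cdot)=\delta_{x+\theta}$ and $\kappa^b(x,\cdot)=\delta_{x-\theta}+\delta_{s_0}$. Every point starts an infinite self-avoiding path, yet there are no rays.

Indeed, a ray would give a set $A\subset\mathcal X$ of positive measure and, for one choice of sign, $A\pm\theta\subset A$ and $h(x\pm\theta)>h(x)$ on $A$. We may take $h$ bounded. Rotation preserves measure, so the two sides have the same integral over $A$, a contradiction.

**A bottleneck.** Take edges $s_0\to a_n$ and $a_{n+1}\to a_n$ for $n\ge0$, together with $a_0\to x$ and $a_0\to y$, and let $\mathcal X=\{x,y\}$. There is no forward ray. Backward rays exist, but they all contain $a_0$, so none is avoidable. Every flow with $Z>0$ samples correctly, although $Z$ can differ from $R(\mathcal X)$.

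### 4.2 Zero loss with the wrong distribution

Let $\mathcal S=\{s_0\}\cup\mathbb R$ and $\mathcal X=\mathbb R$, with Lebesgue reference measures. From $s_0$ any point can be reached, and from $x$ any point to its right. Put $\sigma(x)=1/(1+e^{-x})$ and fix an integer $j\ge2$. The policy draws its first point with density $(\sigma^{j-1})'$. At $x$ it stops with probability $\sigma(x)$, and otherwise adds an $\mathrm{Exp}(1)$ increment.

For $i\ge1$, let $u_i=i\sigma^{i-1}(1-\sigma)$, so that $\sigma u_i=(\sigma^i)'$. Since $(1-\sigma(x))e^x=\sigma(x)$, the inflow from $\mathbb R$ at $y$ is

$$\int_{-\infty}^y u_i(x)(1-\sigma(x))e^{x-y}\,dx=e^{-y}\sigma(y)^i=u_i(y)-(\sigma^{i-1})'(y).$$

Thus $u_j$, with $Z=1$, is a flow of total mass $1+j/(j-1)\le3$. By Proposition 1, the sampler has distribution function $\sigma^j$ and makes at most three transitions on average.

The function $u_1$ is conserved with no input from the source. Hence $u_1+\varepsilon u_j$, with $Z=\varepsilon$, is another flow for the *same policy*. Its target has distribution function $(\sigma+\varepsilon\sigma^j)/(1+\varepsilon)$. With the backward kernel (4), the FM, DB, reward-matching and TB losses all vanish identically. Nevertheless,

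$$\mathrm{TV}(P_\top,\pi)\ge\frac{\max_{0\le z\le1}(z-z^j)}{1+\varepsilon},$$

which tends to 1 as $j\to\infty$ and $\varepsilon\to0$. Here $(-\infty,0)$ is an avoidable backward ray.

### 4.3 Small loss on a fixed graph with cycles

Take two terminating states $i=1,2$, with edges $s_0\to i$ and $i\to i$. Fix positive probability vectors $p\ne\pi$, and let $r=\pi$. For $H>1$, set

$$u(s_0)=1,\quad u(i)=H,\quad p_F(s_0,i)=p_i,\quad q(i)=\pi_i/H,\quad p_B(i,s_0)=p_i/H.$$

The only nonzero residuals are $\xi(i,i)=\log\frac{H-p_i}{H-\pi_i}=O(1/H)$. As $H\to\infty$, the DB loss tends to zero on every edge. The expected TB loss also tends to zero under any fixed trajectory law whose length has a finite second moment. But $P_\top=p$ for every $H$.

So when the backward kernel is learned, neither loss under such a fixed training measure certifies the sampler on general graphs with cycles. In this sense the question left open by Brunswic (2026, §2) has a negative answer. Theorem 2 accounts for the failure, since $\mathcal L\asymp1/H$ while $\mathbb E[T]\asymp H$.

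## 5 Conclusion

The GFlowNet sampling theorem holds on a measurable graph exactly when the graph has no forward ray and no avoidable backward ray. Away from exact balance, the moments of the trajectory length determine the optimal conversion of local losses into sampling error. The quantitative bounds require the training measure to cover trajectories of the target, and we have not addressed how to achieve or verify this coverage.

## References

- Aharoni, R., Berger, E., Georgakopoulos, A., Perlstein, A., and Sprüssel, P. The max-flow min-cut theorem for countable networks. *J. Combin. Theory Ser. B* 101(1):1–17, 2011.
- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Bengio, Y., Lahlou, S., Deleu, T., Hu, E. J., Tiwari, M., and Bengio, E. GFlowNet foundations. *JMLR*, 2023.
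- Brunswic, L. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- Brunswic, L., et al. A theory of non-acyclic generative flow networks. *AAAI*, 2024. arXiv:2312.15246.
- Brunswic, L., et al. Ergodic generative flows. *ICML*, 2025. arXiv:2505.03561.
- Deleu, T. and Bengio, Y. Generative flow networks: a Markov chain perspective. arXiv:2307.01422, 2023.
- Hu, R., Chen, Y., Li, Z., and Huang, L. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.
- Kemeny, J. G., Snell, J. L., and Knapp, A. W. *Denumerable Markov Chains*. Springer, 1976.
- Korolev, K., et al. Stop the sampler! Classifier-based adaptive stopping for sampling kernels. arXiv:2606.16073, 2026.
- Lahlou, S., et al. A theory of continuous generative flow networks. *ICML*, 2023. arXiv:2301.12594.
- Malkin, N., et al. Trajectory balance: improved credit assignment in GFlowNets. *NeurIPS*, 2022. arXiv:2201.13259.
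- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025. arXiv:2502.07735.
- Revuz, D. *Markov Chains*. North-Holland, 1984.
- Silva, T., et al. When do GFlowNets learn the right distribution? *ICLR*, 2025.

## A Transition kernels: notation

We write $Kf(s)=\int f(s')K(s,ds')$ and $\alpha K=\int\alpha(ds)K(s,\cdot)$. A kernel $K$ is *σ-finite* if $a(s,s')K(s,ds')$ is a finite kernel for some measurable $a:\mathcal S^2\to(0,\infty)$. This covers finite kernels and the usual Lebesgue and counting kernels, and it makes $\eta$ σ-finite. A sub-Markov kernel defines a chain that is killed with the missing probability.

We use two elementary facts.

**(F1)** If $\alpha\ll\nu$ and $K(s,\cdot)\ll\kappa(s,\cdot)$ for all $s$, then $\alpha(ds)K(s,ds')\ll\eta$. Consequently $\alpha K\ll\nu$, because both marginals of $\eta$ are absolutely continuous with respect to $\nu$ by (1). The same holds for $\kappa^b$, with the coordinates exchanged.

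**(F2)** For $f\ge0$, we have $Kf(s)>0$ if and only if $K(s,\{f>0\})>0$. By induction, if $K(s,\cdot)\ll K'(s,\cdot)$ for all $s$, then $K^nf(s)>0$ implies $K'^nf(s)>0$.

## B Countable and finitely absorbing graphs

**Countable graphs.** Take counting measures as references. Repeated use of (2) produces an infinite path in $A$ along which $h$ increases, so the path is self-avoiding. Conversely, the vertices of an infinite self-avoiding path form an ascending set, with $h$ the position along the path. A backward ray contained in an avoidable one is avoidable. This gives the description in §3.2.

**Finitely absorbing graphs.** Lahlou et al. assume that $s\mapsto\kappa(s,B)$ is continuous for each $B$, that every nonempty open set is reached from $s_0$ with positive measure, and that $\kappa^N(s_0,\mathcal S)=0$.

Put $O_0=\mathcal S$ and $O_{n+1}=\{s\in\mathcal S:\kappa(s,O_n)>0\}$. These sets are open, and $O_n=\{\kappa^n1>0\}$ by (F2). If $O_N$ were nonempty, then $\kappa^i(s_0,O_N)>0$ for some $i$. This would give $\kappa^{i+N}(s_0,\mathcal S)>0$, which is impossible. Hence $\kappa^N1=0$ everywhere, and by (1),

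$$\int(\kappa^b)^N1\,d\nu=\int\kappa^N1\,d\nu=0.$$

On an ascending set for $K$, we have $K^n1>0$ for all $n$. So there are no rays of either kind.

## C Additional lemmas

The first two lemmas show that ascending sets correspond to chains that survive forever while having a σ-finite occupation measure.

**Lemma 1.** *Let $K$ be a sub-Markov kernel and $\alpha$ a probability measure such that $W=\sum_{n\ge0}\alpha K^n$ is σ-finite. Suppose that, with positive probability, the chain started from $\alpha$ is alive and in $D$ at all times. Then $D$ contains an ascending set $A$ for $K$ with $\alpha(A)>0$.*

*Proof.* Replace $K$ by $K_D$, which only decreases $W$. The decreasing limit $e=\lim_nK^n1$ satisfies $Ke=e$, vanishes outside $D$, and has $\int e\,d\alpha>0$. Choose $0<g\le1$ with $\int g\,dW<\infty$, and set

$$V=\sum_{n\ge0}K^n(ge),\qquad A=\{e>0,\ V<\infty\}\subset D.$$

Since $\int V\,d\alpha\le\int g\,dW<\infty$, we have $\alpha(A)>0$.

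Let $s\in A$. From $V=ge+KV$ we get $KV(s)<V(s)<\infty$, so $K(s,\{V=\infty\})=0$. Therefore $\tilde K(s,ds')=K(s,ds')e(s')/e(s)$ is a probability measure carried by $A$, and

$$\int_A\frac{V(s')}{e(s')}\,\tilde K(s,ds')\le\frac{KV(s)}{e(s)}<\frac{V(s)}{e(s)}.$$

Hence $\tilde K(s,\cdot)$, and so also $K(s,\cdot)$, charges the part of $A$ where $V/e$ is smaller than at $s$. Take $h=-V/e$. ∎

**Lemma 2.** *Let $A$ be ascending for a σ-finite kernel $\kappa'$. There is a Markov kernel $K$ on $A$, with $K(s,\cdot)\ll\kappa'(s,\cdot)$, such that $\sum_n\alpha K^n$ is σ-finite for every probability measure $\alpha$ on $A$.*

*Proof.* After composing with a strictly increasing map, we may assume $0<h<1$. Let $K(s,\cdot)$ be the normalization of

$$a(s,s')\,1\{s'\in A,\ h(s')>h(s)\}\,\kappa'(s,ds'),$$

whose mass is positive and finite. Then $g=Kh-h$ is strictly positive on $A$. Telescoping gives $\sum_{n<N}\int g\,d(\alpha K^n)\le1$ for all $N$. A measure that integrates a strictly positive function is σ-finite. ∎

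To build counterexamples, we add edge measures. Let $Z\ge0$, let $m\ll\eta$ have marginals $m_1,m_2$, and let $R\ll\nu$ be a finite measure on $\mathcal X$, possibly zero. Call $(Z,m,R)$ a *balanced triple* if

$$\mu:=m_1+R=m_2+Z\delta_{s_0}$$

and this measure is σ-finite. Sums and positive multiples of balanced triples are balanced.

**Lemma 3.** *A balanced triple with $R\ne0$ comes from a flow with source mass $Z$, edge measure $m$ and reward $R$.*

*Proof.* Let $f=dm/d\eta$ and $r=dR/d\nu$, with $r=0$ outside $\mathcal X$. Then $\mu$ has density $u(s)=r(s)+\int f(s,s')\kappa(s,ds')$. By σ-finiteness, $0<u<\infty$ holds $\mu$-almost everywhere. On that set, put

$$Q(s,ds')=\frac{f(s,s')}{u(s)}\,\kappa(s,ds'),\qquad q(s)=\frac{r(s)}{u(s)}.$$

Elsewhere, stop if $s\in\mathcal X$, and otherwise use the normalization of $a(s,s')\kappa(s,ds')$. Then $\mu(ds)Q(s,ds')=m$ and $q\mu=R$. Since $m_2(\{s_0\})=0$, we have $\mu(\{s_0\})=Z$, and (3) follows. ∎

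**Lemma 4.** *The following balanced triples exist.*

- *(a) If $s_0\in D$ and $(\kappa_D)^n(s_0,\mathcal X)>0$ for some $n$: a triple $(1,m^0,R^0)$ with $R^0(\mathcal X)=1$, where $m^0$ is carried by $D\times D$ and $R^0$ by $D$.*
- *(b) If there is a forward ray: a triple $(1,m^+,0)$.*
- *(c) If $A$ is a backward ray: a triple $(0,m^-,\alpha)$, where $\alpha$ is a probability measure on $A\cap\mathcal X$ and $m^-$ is carried by $A\times A$.*

*Proof.* In each case, absolute continuity follows from (F1) by induction.

(a) Let $D_i=\{s\in D:(\kappa_D)^i(s,\mathcal X)>0\}$. Then $s_0\in D_n$, $D_0=D\cap\mathcal X$, and $\kappa(s,D_{i-1})>0$ for $s\in D_i$, $i\ge1$. Start at $Y_0=s_0$. For $t<n$, draw $Y_{t+1}$ from the normalized restriction of $a(Y_t,s')\kappa(Y_t,ds')$ to $D_{n-t-1}$. Take $m^0=\sum_{t<n}\mathrm{Law}(Y_t,Y_{t+1})$ and $R^0=\mathrm{Law}(Y_n)$. Both sides of the balance equation equal $\sum_{t\le n}\mathrm{Law}(Y_t)$.

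(b) Apply Lemma 2 to $\kappa$, and let $W=\sum_n\delta_{s_0}K^n$. Take $m^+(ds,ds')=W(ds)K(s,ds')$. Balance is the identity $W=WK+\delta_{s_0}$.

(c) Choose a probability measure $\alpha\ll\nu$ on $A\cap\mathcal X$. Apply Lemma 2 to $\kappa^b$, and let $W=\sum_n\alpha K^n$. Take $m^-(ds,ds')=W(ds')K(s',ds)$. Balance is the identity $WK+\alpha=W$. ∎

## D Proofs of results in the main text

### Proof of Proposition 1

By (F1), $m$ has a density $f$ with respect to $\eta$. Put $v(s')=\int f(s,s')\kappa^b(s',ds)$. By (1) and (3), $v\nu=\mu Q$ is the restriction of $\mu$ to $\mathcal S\setminus\{s_0\}$. So $0<v<\infty$ holds $\mu$-almost everywhere on that set. Define

$$P_B(s',ds)=\frac{f(s,s')}{v(s')}\,\kappa^b(s',ds)\quad\text{if }0<v(s')<\infty,$$

and $P_B(s',\cdot)=0$ otherwise. Then (4) holds, $P_B(s_0,\cdot)=0$, and $P_B(s,\mathcal S)=1$ for $\mu$-almost every $s\ne s_0$. The backward chain visits $s_0$ at most once, so $\beta$ is the probability of reaching it.

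Iterating (4) gives, for all $D\in\Sigma$ and measurable $g_1,g_2\ge0$,

$$\int g_1\,(Q_D)^ng_2\,d\mu=\int g_2\,\big((P_B)_D\big)^ng_1\,d\mu.\tag{7}$$

Take $D=\mathcal S$ and $g_1=1_{\{s_0\}}$, and sum over $n$. This gives $ZU=\beta\mu$, and multiplying by $q$ gives $ZP_\top=\beta R$.

The first marginal of (4) is $(1-q)\mu=\mu P_B$, so $\mu=R+\mu P_B$. Iterating this identity, and recalling that $\beta\le1$, we obtain

$$\sum_{n\ge0}\pi P_B^n\le\frac{\mu}{R(\mathcal X)},\qquad ZU\le\mu.\tag{8}$$

In particular, the backward chain started from $\pi$ almost surely avoids any given $\mu$-null set. It therefore either reaches $s_0$ or survives forever.

Now assume (6). By (8), this chain spends a finite expected time in $A_n$. To survive forever it must start outside $A_n$ or step out of it. By (4) and (8), the probability of this is at most

$$\pi(A_n^c)+\frac{m(A_n^c\times A_n)}{R(\mathcal X)}\longrightarrow0.$$

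So $\beta=1$ holds $R$-almost everywhere, which gives $ZP_\top=R$ and $Z>0$. In the same way, once $s_0\in A_n$, the forward chain survives forever with probability at most $m(A_n\times A_n^c)/Z\to0$. Hence $P_\top(\mathcal X)=1$ and $Z=R(\mathcal X)$. ∎

### Proof of Theorem 1

**Sufficiency in part 1.** Let $Z>0$. By (8), $U$ is σ-finite. If the forward chain survived forever with positive probability, Lemma 1 with $K=Q$, $\alpha=\delta_{s_0}$ and $D=\mathcal S$ would give a forward ray. Hence $P_\top(\mathcal X)=1$. By (5), it remains to show that $\beta$ is $R$-almost everywhere constant.

Suppose it is not. Choose $\lambda\in(0,1)$ such that both

$$D_-=\{\beta<\lambda\}\qquad\text{and}\qquad D_+=\{\beta>\lambda\}$$

have positive $R$-measure. We will find a backward ray in $D_-$ and complete trajectories in $D_+$.

Let $(Y_t)$ be the backward chain started from $\pi$ and held at $s_0$ once it arrives there. Let $E$ be the event that it arrives. By the Markov property,

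$$\beta(Y_t)=\Pr(E\mid Y_0,\dots,Y_t).$$

This is a martingale with values in $[0,1]$. By Lévy's zero–one law, it converges almost surely to $1_E$.

On $\{Y_0\in D_-\}$, the maximal inequality gives

$$\Pr\big(\exists t:\beta(Y_t)\ge\lambda\mid Y_0\big)\le\beta(Y_0)/\lambda<1.$$

So with positive probability the chain stays forever in $D_-$, a set that does not contain $s_0$. By (8), Lemma 1 applies with $K=P_B$ and $\alpha=\pi$. It gives an ascending set $A\subset D_-$ for $P_B$, hence for $\kappa^b$, with $\pi(A)>0$. Thus $A$ is a backward ray.

The same inequality, applied to $1-\beta(Y_t)$ on $\{Y_0\in D_+\}$, shows that the chain stays forever in $D_+$ with positive probability. On that event $1_E=\lim_t\beta(Y_t)\ge\lambda$ almost surely, so the chain reaches $s_0$. Hence, for some $n$,

$$0<\int\big((P_B)_{D_+}\big)^n(x,\{s_0\})\,R(dx)=Z\,\big((Q_{D_+})^nq\big)(s_0),$$

where the equality is (7). Since $q\le1_{\mathcal X}$, (F2) gives $(\kappa_{D_+})^n(s_0,\mathcal X)>0$. As $D_+\subset\mathcal S\setminus A$, the ray $A$ is avoidable, a contradiction.

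**Sufficiency in part 3.** Consider any flow. Since there is no backward ray, (8) and Lemma 1 with $D=\mathcal S$ show that the backward chain from $\pi$ almost surely does not survive forever. So $\beta=1$ holds $R$-almost everywhere, and (5) gives $ZP_\top=R$. In particular $Z>0$. Part 1 now gives $P_\top=\pi$, and hence $Z=R(\mathcal X)$.

**Part 2, and necessity in parts 1 and 3.** Suppose there is a forward ray. By Lemmas 3 and 4, with $D=\mathcal S$, the triple

$$(1,m^+,0)+\varepsilon\,(1,m^0,R^0)$$

defines a flow with $Z=1+\varepsilon$ and $R(\mathcal X)=\varepsilon\ne Z$. By (5), $P_\top(\mathcal X)\le\varepsilon$. So $\mathrm{TV}(P_\top,\pi)\ge1-\varepsilon$.

Suppose next that $A$ is a backward ray. The triple

$$(0,m^-,\alpha)+\varepsilon\,(1,m^0,R^0)$$

defines a flow with $Z=\varepsilon$ and $R(\mathcal X)=1+\varepsilon\ne Z$. This completes part 3.

If $A$ is avoidable, use $D=\mathcal S\setminus A$ in Lemma 4(a). The total edge measure then satisfies $m(D\times A)=0$. By (8), the expected number of forward transitions from $D$ into $A$ is at most $m(D\times A)/Z=0$. The sampler starts in $D$, so $P_\top(A)=0$. On the other hand, $\pi(A)=1/(1+\varepsilon)\ge1-\varepsilon$. ∎

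### Proof of Theorem 2

Iterating (1) and using $\nu(\{s_0\})=1$ gives

$$\kappa(s_0,ds_1)\cdots\kappa(s_{n-1},ds_n)=\nu(ds_n)\,\kappa^b(s_n,ds_{n-1})\cdots\kappa^b(s_1,\{s_0\}).$$

Consider complete trajectories $(s_0,\dots,s_n,\bot)$. With respect to this measure, $\mathbb P_F$ has density $q(s_n)\prod p_F$ and $\mathbb P_B$ has density $r(s_n)\prod p_B/R(\mathcal X)$. Hence, on $\{T<\infty\}$,

$$\ell:=\log\frac{d\mathbb P_B}{d\mathbb P_F}=\Delta+c,\qquad c=\log\frac{u(s_0)}{R(\mathcal X)}.$$

Let $\phi=d(\mathbb P_B-\mathbb P_F)/d\mathbb M$. Then $\mathbb E\phi=0$ and $|\phi|\le2$. On $\{T<\infty\}$ we have $\phi=\psi(\ell)$, so $\phi$ has the sign of $\ell$ and $|\phi|\le|\ell|$. Also, $|\Delta|\le\sqrt{T\Lambda}$ by Cauchy–Schwarz.

**Parts 1 and 2.** The event that a run has its terminating state in $B$ has probability $P_\top(B)$ under $\mathbb P_F$ and $\pi(B)$ under $\mathbb P_B$. Therefore

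$$\mathrm{TV}(P_\top,\pi)\le\mathbb E\phi_+=\mathbb E\phi_-.$$

If $c\le0$, then $\phi_+\le\ell_+\le|\Delta|$ on $\{T<\infty\}$. Moreover, $\phi_+\le d\mathbb P_B/d\mathbb M$ on the whole space. So

$$\mathbb E\phi_+\le\mathbb E\big[\sqrt{T\Lambda}\,1_{T\le n}\big]+\mathbb P_B(T>n)\le\sqrt{\mathbb E[T1_{T\le n}]\,\mathcal L}+\mathbb P_B(T>n).$$

If $c>0$, the same argument applies to $\phi_-$, with $\mathbb P_F$ in place of $\mathbb P_B$. This proves part 1. Letting $n\to\infty$ proves part 2.

**Parts 3 and 4.** Here $T<\infty$ almost surely, and the hypotheses make $\Delta$ integrable. Let $\mathcal J=\mathbb E[\phi\ell]$ be the symmetrized KL divergence between $\mathbb P_F$ and $\mathbb P_B$. Data processing gives $J\le\mathcal J$, so we may assume $\mathcal J>0$. Since $\mathbb E\phi=0$ and $\phi^2\le\phi\ell$,

$$\mathcal J=\mathbb E[\phi\Delta]<\infty,\qquad \mathbb E[\phi^2]\le\mathcal J.\tag{9}$$

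Cauchy–Schwarz gives $\mathcal J^2\le\mathcal L_{TB}\,\mathcal J$, which is the TB bound. It also gives

$$\mathcal J^2\le\mathcal L\;\mathbb E[T\phi^2].\tag{10}$$

If $T\le N$, then (9) and (10) yield $\mathcal J\le N\mathcal L$. For $k=1$, part 3 follows from (10) and $\phi^2\le4=C_1$.

For $k>1$, the definition of $C_k$ gives $|\phi|^{k+1}\le C_k|\ell|^{k-1}$, and hence

$$|\phi|^{2k/(k-1)}\le C_k^{1/(k-1)}\,\phi\ell.$$

By Hölder's inequality,

$$\mathbb E[T\phi^2]^k\le\mathbb E[T^k]\;\mathbb E\big[|\phi|^{2k/(k-1)}\big]^{k-1}\le C_k\,\mathbb E[T^k]\,\mathcal J^{k-1}.$$

Substituting this in the $k$-th power of (10) gives $\mathcal J^{k+1}\le C_k\,\mathbb E[T^k]\,\mathcal L^k$.

**Optimality.** Take a tree with two branches from $s_0$, each terminating only at its end. One branch has $T=2$ and the other has $T=n\ge2$. On a tree $p_B=1$, and the FM and DB residuals coincide.

Fix $b>0$ and $0<p<e^{-b}$. Give the second branch forward probability $p$ and reward $pe^b$, with $R(\mathcal X)=1$. Set

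$$u(s_0)=e^c,\qquad c=\log\frac{1-pe^b}{1-p}.$$

Then $\Delta=0$ on the first branch and $\Delta=b-c$ on the second. Choose the remaining values of $u$ successively so that the residuals along each branch are equal. With $w=p(1+e^b)/2$, direct computation gives

$$\mathrm{TV}=w\psi(b),\qquad J=w\psi(b)(b-c),$$

$$\mathcal L_{TB}=n\mathcal L=w(b-c)^2,\qquad \mathbb E[T^k]=wn^k+(1-w)2^k.$$

First take $n=N$ and let $p\to0$, so that $c\to0$. Both $J/(N\mathcal L)$ and $J/\mathcal L_{TB}$ tend to $\psi(b)/b$, which tends to 1 as $b\to0$. So part 4 is sharp.

Next fix $H>0$, choose $p$ so that $w=H/n^k$, and let $n\to\infty$. Then $c\to0$, $\mathcal L\to0$ and $\mathbb E[T^k]\to H+2^k$, while

$$\frac{J^{k+1}}{\mathbb E[T^k]\,\mathcal L^k}\longrightarrow\frac{H}{H+2^k}\cdot\frac{\psi(b)^{k+1}}{b^{k-1}}.$$

The limit is positive, so the exponent in part 3 cannot be increased. Its supremum over $H$ and $b$ is $C_k$, so the constant is optimal.

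Finally, for $k=1$ the same models give

$$\frac{\mathrm{TV}^2}{\mathbb E[T]\,\mathcal L}\longrightarrow\frac{H}{H+2}\cdot\frac{\psi(b)^2}{b^2}.$$

The supremum of this limit is 1, so part 2 is sharp. ∎

### Proof of Corollary 1

The integrability assumption gives (9). As in Hu et al. (2026), Cauchy–Schwarz and the coverage condition yield

$$\mathcal J=\int\xi\,d(\omega_B-\omega_F)\le\Big(\gamma\int\xi^2\,d|\omega_B-\omega_F|\Big)^{1/2}\le\gamma\sqrt{C\mathcal L_\rho}.$$

The improvement comes from bounding $\gamma$ in terms of $\mathcal J$. A trajectory contains at most $T$ objects $o$, counted with multiplicity. So for measurable $|f|\le1$,

$$\int f\,d(\omega_B-\omega_F)=\mathbb E\Big[\phi\sum_of(o)\Big]\le\mathbb E[T|\phi|]\le\sqrt{\mathbb E[T^2]\,\mathcal J},$$

where the last step uses (9). Taking the supremum over $f$ gives $\gamma^2\le\mathbb E[T^2]\,\mathcal J$. Hence $J\le\mathcal J\le C\,\mathbb E[T^2]\,\mathcal L_\rho$. For TB, each trajectory is a single object, so $T$ is replaced by 1. ∎
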